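# Subgame Perfect Nash Equilibrium via Costs to Move: When Does the Whole Sequence Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caruso, Ceparano and Morgan construct a Subgame Perfect Nash Equilibrium (SPNE) of a Stackelberg game by a learning procedure with quadratic costs to move. Their theorem assumes that the outcomes of the procedure converge; otherwise a subsequence has to be extracted. We study when this assumption holds, in their setting of compact finite-dimensional action sets and a concave follower's problem. We prove that the graphs of the follower's strategies converge in two situations. In the first, the follower's payoff is semialgebraic or, more generally, definable in an o-minimal structure, and the partial sums $t_n$ of his proximal parameters diverge with $t_{n+1}/t_n\to1$; constant costs are allowed. In the second, no definability is required and the parameters are chosen suitably, from the follower's data alone. In both situations, if the leader's payoff is continuous and her costs vanish, her equilibrium payoffs converge. Moreover, after almost every linear perturbation of her payoff, the whole sequence of outcomes converges to an SPNE outcome of the resulting game. Examples show that in the first situation neither definability, nor the growth condition, nor the exceptional null set can be removed.

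**Keywords:** Stackelberg game; subgame perfect Nash equilibrium; cost to move; proximal point method; graphical convergence; o-minimal structure; Ramsey's theorem.

## 1 Introduction

A Stackelberg game $\Gamma=(X,Y,L,F)$ is played in two stages. The *leader* picks $x\in X$, then the *follower* sees $x$ and picks $y\in Y$. They receive $L(x,y)$ and $F(x,y)$ respectively, and both are maximizers. If the follower can have several best replies, the game can have many subgame perfect Nash equilibria (SPNEs), and one needs a way of selecting among them.

Caruso, Ceparano and Morgan [6] proposed a selection by learning. The game is played repeatedly, and at step $n$ each player pays a quadratic *cost to move* away from the previous choice, in the spirit of [2]. The costs have weights $1/(2\beta_{n-1})$ for the leader and $1/(2\gamma_{n-1})$ for the follower. This gives strategy profiles $(\bar x_n,\varphi_n)$. Theorem 3.1 of [6] states that, if $\beta_n,\gamma_n\to+\infty$ and **if the outcomes $(\bar x_n,\varphi_n(\bar x_n))$ converge**, then their limit and the pointwise limit of $(\varphi_n)_n$ form an SPNE. In [6], convergence is checked in three examples by computing all the iterates. In general only a subsequence is available, and then the procedure may fail to single out an equilibrium.

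In this paper convergence becomes a conclusion. Write $t_n=\gamma_0+\dots+\gamma_{n-1}$. For the games considered in [6], with $t_n\to+\infty$ and $\beta_n\to+\infty$, we prove the following.

1. The graphs of the $\varphi_n$ converge if $F$ is definable in an o-minimal structure and $t_{n+1}/t_n\to1$. This covers polynomial and semialgebraic payoffs on semialgebraic sets, with constant or polynomially growing $\gamma_n$.
2. For every $F$, definable or not, there is a sequence $\gamma_n\to+\infty$ for which the graphs converge from every initial point.
3. In both cases, if $L$ is continuous, the leader's payoffs converge to the maximum of $L$ on the limit graph. After almost every linear perturbation of $L$, the whole sequence of outcomes converges to an SPNE outcome of the perturbed game. If the perturbation is made to vanish slowly, the outcomes converge to an SPNE outcome of the original game.
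4. Among sequences with $t_{n+1}/t_n$ bounded, the condition $t_{n+1}/t_n\to1$ is necessary as well as sufficient for graph convergence in all semialgebraic games. In particular, for $\gamma_n=2^n$, a choice used in [6], there is a semialgebraic game in which the convergence assumption fails for an open set of leader's payoffs.

Selection by regularization of the follower's problem goes back to Morgan and Patrone [14]. The construction was later extended to general perturbations of payoffs and action sets [7, 8], and SPNE outcomes were identified with lower Stackelberg equilibria, which are stable under perturbation [9]. These works explain what can be obtained from limits of perturbed equilibria. To the best of our knowledge, they do not show that the outcomes of the procedure of [6] converge when the best reply is multivalued. Selection by lower-level dynamics also appears in [1] and [10], where the aim is a stationary point of the leader's problem.

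The difficulty is that $\varphi_n$ converges only pointwise, while the leader often gains by moving into the shrinking region where $\varphi_n$ is still far from its limit. We show that, up to an error $\varepsilon$, any number of proximal steps can be replaced by a number of steps that depends only on $\varepsilon$ and $Y$. This reduces the question to families of bounded complexity, to which o-minimality or Ramsey's theorem applies. The reduction rests on the universal length bound for proximal sequences of Daniilidis, David, Durand-Cartagena and Lemenant [11]; see also [13, 4].

Section 2 recalls the procedure and analyzes the follower's strategies. Section 3 contains the main theorem and examines its assumptions. Section 4 relates it to other methods and solution concepts, and Section 5 concludes. The computations for the examples are in the Appendix.

## 2 Constructive procedure and behavior of the follower's strategies

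Let $M(x):=\operatorname{Arg\,max}_{y\in Y}F(x,y)$. A profile $(\bar x,\bar\varphi)\in X\times Y^X$ is an SPNE when

- (SG1) $\bar\varphi(x)\in M(x)$ for all $x\in X$;
- (SG2) $L(\bar x,\bar\varphi(\bar x))\ge L(x,\bar\varphi(x))$ for all $x\in X$.

Its *outcome* is $(\bar x,\bar\varphi(\bar x))$. We work with the family of games introduced in [6].

**Definition 2.1.** We write $\Gamma\in\mathcal G$ when $X$ and $Y$ are nonempty compact subsets of Euclidean spaces $\mathbb X$ and $\mathbb Y$, the set $Y$ is convex, and the real-valued payoffs satisfy:

- $(\mathcal L1)$ $L$ is upper semicontinuous;
- $(\mathcal L2)$ each $L(x,\cdot)$ is lower semicontinuous;
- $(\mathcal F1)$ $F$ is upper semicontinuous;
- $(\mathcal F2)$ whenever $x_k\to x$ in $X$ and $y\in Y$, there are $\tilde y_k\to y$ in $Y$ with $\liminf_kF(x_k,\tilde y_k)\ge F(x,y)$;
- $(\mathcal F3)$ each $F(x,\cdot)$ is concave.

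From now on $\Gamma\in\mathcal G$. We put $Z:=X\times Y$ and denote the diameters of $X$ and $Y$ by $D_X$ and $D_Y$.

> **Procedure $(\mathcal{CM})$** [6]. Choose $(\bar x_0,\bar y_0)\in Z$ and positive sequences $(\gamma_n)_{n\ge0}$, $(\beta_n)_{n\ge0}$. Let $\varphi_0\equiv\bar y_0$ and, for $n\ge1$,
> $$\{\varphi_n(x)\}=\operatorname*{Arg\,max}_{y\in Y}\Big[F(x,y)-\frac{\|y-\varphi_{n-1}(x)\|^2}{2\gamma_{n-1}}\Big]\qquad(x\in X),$$
> $$\bar x_n\in\operatorname*{Arg\,max}_{x\in X}\Big[L(x,\varphi_n(x))-\frac{\|x-\bar x_{n-1}\|^2}{2\beta_{n-1}}\Big].$$

Any sequence $(\bar x_n,\varphi_n)_n$ obtained in this way is called a *run*. We set
$$t_0:=0,\qquad t_n:=\sum_{i<n}\gamma_i,\qquad z_n:=(\bar x_n,\varphi_n(\bar x_n)),\qquad G_n:=\operatorname{gph}\varphi_n .$$
The number $t_n$ can be read as the total time the follower has had to adapt. Throughout we assume
$$t_n\to+\infty\quad\text{and}\quad\beta_n\to+\infty. \tag{C}$$
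This is weaker than the requirement in [6], since the follower's costs need not vanish.

**Proximal chains.** For $x\in X$, let $f_x$ equal $-F(x,\cdot)$ on $Y$ and $+\infty$ elsewhere. It is a proper lower semicontinuous convex function. For $\tau>0$ and $y\in\mathbb Y$, let $J^x_\tau y$ be the minimizer of $f_x+\|\cdot-y\|^2/(2\tau)$, and let $J_0^x$ be the identity. We use the following standard facts [3]:

- $y'=J^x_\tau y$ if and only if $(y-y')/\tau\in\partial f_x(y')$;
- $\partial f_x$ is monotone and $J^x_\tau$ is nonexpansive;
- for $y\in Y$, the map $\tau\mapsto J^x_\tau y$ is continuous on $[0,+\infty[$.

A *grid* is a finite set of reals $s_0<\dots<s_N$. A *chain* for $x$ on this grid is a sequence $u_0,\dots,u_N$ in $Y$ with $u_i=J^x_{s_i-s_{i-1}}u_{i-1}$. Its $i$-th *step* has length $\|u_i-u_{i-1}\|$. Thus $\varphi_0(x),\dots,\varphi_n(x)$ is a chain on $\{t_0,\dots,t_n\}$.

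Part (ii) of the next lemma is known [11]. We include a version of the mean width argument of [13, 11], because the uniformity of the constant is essential.

**Lemma 2.1** (on the length of chains). *There is $\Lambda>0$, depending only on $Y$, with the following property. For every chain, with $q_i:=(u_{i-1}-u_i)/(s_i-s_{i-1})$:*

*(i) $\|q_{i+1}\|^2\le\langle q_i,q_{i+1}\rangle$; hence $\|q_{i+1}\|\le\|q_i\|$ and $\|q_i-q_{i+1}\|\le\|q_i\|$;*

*(ii) $\sum_{i=1}^N\|u_i-u_{i-1}\|\le\Lambda$.*

*Proof.* Since $q_i\in\partial f_x(u_i)$, monotonicity gives $\langle q_{i+1}-q_i,u_{i+1}-u_i\rangle\ge0$. As $u_{i+1}-u_i$ is a negative multiple of $q_{i+1}$, claim (i) follows.

The values $f_x(u_i)$ are nonincreasing, so the subgradient inequality yields
$$\langle u_{i-1}-u_i,\,u_j-u_i\rangle\le0\qquad(j\ge i). \tag{1}$$
Hence $\|u_j-u_i\|\le\|u_j-u_{i-1}\|$ for $j\ge i$. By iteration, $\|u_l-u_j\|\le\|u_l-u_i\|$ for $i\le j\le l$, and therefore $\langle u_j-u_i,u_l-u_i\rangle\ge0$.

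Let $d=\dim\mathbb Y$ and $c=(d+1)^{-1/2}$. Fix $i$ with $u_i\ne u_{i-1}$, and let $\nu$ be the unit vector in the direction of $u_{i-1}-u_i$. Let $E$ be the set of unit vectors in the directions of the nonzero vectors $u_j-u_i$, $j>i$. The elements of $E$ have pairwise nonnegative inner products. By Carathéodory's theorem, every point of their convex hull has norm at least $c$. Normalizing the point of least norm, we get a unit vector $\xi$ with $\langle\xi,e\rangle\ge c$ for all $e\in E$. If $E$ is empty, let $\xi$ be any unit vector.

If $\|\theta-(\nu-\xi/2)\|\le c/4$, then $\|\theta\|\le2$ and $\langle\theta,\nu\rangle\ge1/4$, and by (1) also $\langle\theta,e\rangle\le0$ for all $e\in E$. Put $h_i(\theta):=\max_{j\ge i}\langle\theta,u_j\rangle$. Then $h_{i-1}\ge h_i$ everywhere, and $h_{i-1}-h_i\ge\frac14\|u_i-u_{i-1}\|$ on the ball of radius $c/4$ just considered. Average over the ball $\|\theta\|\le2$, on which $h_0-h_N\le2D_Y$, and sum over $i$. This gives
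$$\tfrac14(c/8)^d\sum_i\|u_i-u_{i-1}\|\le2D_Y.\qquad\square$$

The first consequence adapts Propositions 2.1 and 2.2 of [6] to condition (C).

**Proposition 2.1.** *Runs exist and every $\varphi_n$ is continuous. Moreover:*

*(i) for all $(x,y)\in Z$ and $n\ge1$,*
$$\|\varphi_n(x)-\varphi_{n-1}(x)\|\le\frac{\Lambda\gamma_{n-1}}{t_n},\qquad F(x,y)-F(x,\varphi_n(x))\le\frac{\Lambda D_Y}{t_n}; \tag{2}$$

*(ii) if $n_k\to+\infty$ and $(x_k,\varphi_{n_k}(x_k))\to(x,y)$, then $y\in M(x)$;*

*(iii) $(\varphi_n)_n$ converges pointwise to a selection $\varphi$ of $M$.*

*Proof.* Suppose that $\varphi_{n-1}$ is continuous, that $x_k\to x$ and that $\varphi_n(x_k)\to y$. Given $y'\in Y$, take $\tilde y_k\to y'$ as in $(\mathcal F2)$ and compare $\varphi_n(x_k)$ with $\tilde y_k$ in the follower's problem at step $n$. Passing to the limit with $(\mathcal F1)$ shows that $y$ is at least as good as $y'$ in the problem at $x$. So $y=\varphi_n(x)$, and $\varphi_n$ is continuous because $Y$ is compact. Then $\bar x_n$ exists by $(\mathcal L1)$.

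For the chain $(\varphi_i(x))_{i\le n}$, Lemma 2.1 gives $t_n\|q_n\|\le\sum_{i\le n}\gamma_{i-1}\|q_i\|\le\Lambda$. Since $q_n\in\partial f_x(\varphi_n(x))$, both inequalities in (2) follow.

For (ii), take $y'\in Y$ and $\tilde y_k\to y'$ as in $(\mathcal F2)$. By $(\mathcal F1)$ and (2),
$$F(x,y)\ge\limsup_kF(x_k,\varphi_{n_k}(x_k))\ge\liminf_kF(x_k,\tilde y_k)\ge F(x,y').$$
Finally, $(\varphi_n(x))_n$ has finite length, so it converges, and its limit lies in $M(x)$ by (ii). $\square$

The next two lemmas carry out the reduction to a bounded number of steps. Comparing interpolants by monotonicity is a classical device in the error analysis of implicit schemes; see, for example, [15]. Combined with Lemma 2.1, it gives a bound that depends neither on the function nor on the time horizon.

**Lemma 2.2** (on refining a grid). *Let $\mathcal V\subseteq\mathcal U$ be grids with the same first and last elements. Let $v$ and $u$ be chains for the same $x$, on $\mathcal V$ and $\mathcal U$ respectively, with the same initial point. Suppose that every step of $v$ whose time interval contains a point of $\mathcal U$ in its interior has length at most $\eta$. Then the end points of $u$ and $v$ are at distance at most $2\sqrt{\Lambda\eta}$.*

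*Proof.* Write $\mathcal U=\{s_0<\dots<s_N\}$ and $\mathcal V=\{\tau_0<\dots<\tau_k\}$. Let $\hat v$ be the piecewise affine function with $\hat v(\tau_j)=v_j$, and put $e_i:=u_i-\hat v(s_i)$. Fix $i\geq1$, and let $j$ satisfy $[s_{i-1},s_i]\subseteq[\tau_{j-1},\tau_j]$. Then
$$\frac{u_{i-1}-u_i}{s_i-s_{i-1}}\in\partial f_x(u_i),\qquad\frac{\hat v(s_{i-1})-\hat v(s_i)}{s_i-s_{i-1}}=\frac{v_{j-1}-v_j}{\tau_j-\tau_{j-1}}\in\partial f_x(v_j).$$
By monotonicity, $\langle e_{i-1}-e_i,\,e_i+r_i\rangle\ge0$, where $r_i:=\hat v(s_i)-v_j$. Either $s_i=\tau_j$ and $r_i=0$, or $s_i$ is interior to $[\tau_{j-1},\tau_j]$ and $\|r_i\|\le\eta$. In both cases
$$\|e_i\|^2-\|e_{i-1}\|^2\le2\langle e_i-e_{i-1},e_i\rangle\le2\langle e_{i-1}-e_i,r_i\rangle\le2\eta\|e_i-e_{i-1}\|.$$
Lemma 2.1, applied to $u$ and to $v$, gives $\sum_i\|e_i-e_{i-1}\|\le2\Lambda$. As $e_0=0$, we obtain $\|e_N\|^2\le4\Lambda\eta$. $\square$

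**Lemma 2.3** (on chains with few steps). *Let $\eta>0$, $K:=\lfloor4\Lambda/\eta\rfloor+1$ and $(x,y)\in Z$.*

*(i) For every $t>0$ there is a chain for $x$, starting at $y$, on a grid from $0$ to $t$, that has at most $K$ steps, all of length at most $\eta$.*

*(ii) Every grid $\mathcal U$ has a subgrid $\mathcal V$, with the same first and last elements and at most $K$ steps, such that the chain for $x$ on $\mathcal V$ starting at $y$ satisfies the assumption of Lemma 2.2.*

*Proof.* We omit the superscript $x$.

(i) Let $w$ be the current point and $\rho$ the remaining time. If $\|J_\rho w-w\|\le\eta$, finish in one step. Otherwise, by continuity, take a step of duration less than $\rho$ and of length exactly $\eta$. By Lemma 2.1, the second case occurs at most $\Lambda/\eta$ times.

(ii) Let $\mathcal U=\{s_0<\dots<s_N\}$. We proceed in rounds. Suppose the chain is at the point $w$ at time $s_i<s_N$. Let $j\in\{i,\dots,N\}$ be the largest index with $\|J_{s_j-s_i}w-w\|\le\eta$. If $j>i$, take one step to time $s_j$. If $j<N$, take also the step from $s_j$ to $s_{j+1}$, and call the round *complete*. Each step built in this way either has length at most $\eta$ or joins consecutive points of $\mathcal U$, as required.

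We claim that a complete round has total length greater than $\eta/2$. This is clear if $j=i$. Otherwise put
$$a=s_j-s_i,\quad b=s_{j+1}-s_j,\quad w'=J_aw,\quad w''=J_bw',\quad q'=\frac{w-w'}a,\quad q''=\frac{w'-w''}b.$$
Since $q''\in\partial f_x(w'')$, we have $w''=J_{a+b}\big(w''+(a+b)q''\big)$. Nonexpansiveness and Lemma 2.1(i) give
$$\|J_{a+b}w-w''\|\le\|w-w''-(a+b)q''\|=a\|q'-q''\|\le\|w-w'\|.$$
By the maximality of $j$,
$$\eta<\|J_{a+b}w-w\|\le2\|w-w'\|+\|w'-w''\|,$$
which proves the claim. So there are at most $2\Lambda/\eta$ complete rounds, each with at most two steps, and at most one further step. $\square$

Convergence of compact sets always refers to the Hausdorff distance $d_H$. The nonempty compact subsets of $Z$ form a compact metric space, and each of them is determined by its distance function. Hence
$$(G_n)_n\text{ converges}\iff(\operatorname{dist}(z,G_n))_n\text{ converges for all }z\text{ in a dense subset of }Z. \tag{3}$$

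We call $F$ *definable* if its graph belongs to an o-minimal structure on the real field, real parameters being allowed; $X$ and $Y$ then belong to it too. Semialgebraic functions are the basic example. We need two facts [12]. Sets described by first-order formulas in terms of definable sets are definable. A bounded definable function on $]0,+\infty[$ has a limit at $+\infty$.

**Proposition 2.2.** *If $F$ is definable and $t_{n+1}/t_n\to1$, then $(G_n)_n$ converges.*

*Proof.* Fix $\eta>0$ and let $K$ be as in Lemma 2.3. Since $\gamma_{n-1}/t_n\to0$, by (2) there is $m$ such that $\|\varphi_n(x)-\varphi_{n-1}(x)\|\le\eta$ for all $n>m$ and all $x$.

For $t>0$, let $H_t$ be the set of pairs $(x,y)\in Z$ such that $y$ is the end point of a chain for $x$ which

- starts at $\varphi_m(x)$,
- is defined on a grid from $0$ to $t$, and
- has at most $K$ steps, all of length at most $\eta$.

By Lemma 2.3(i), $H_t$ projects onto $X$.

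Let $n>m$ and $(x,y)\in H_{t_n-t_m}$. Consider a chain ending at $y$ as above, and the chain $\varphi_m(x),\dots,\varphi_n(x)$ on the grid $\{t_i-t_m:m\le i\le n\}$. All steps of both chains have length at most $\eta$. Lemma 2.2 compares each of them with the chain on the union of the two grids, so $\|y-\varphi_n(x)\|\le4\sqrt{\Lambda\eta}$. It follows that
$$|\operatorname{dist}(z,G_n)-\operatorname{dist}(z,H_{t_n-t_m})|\le4\sqrt{\Lambda\eta}\qquad(z\in Z,\ n>m).$$

The map $(x,\tau,y)\mapsto J^x_\tau y$ is definable. So is $\varphi_m$, which is a finite composition of such maps. Since $K$ is fixed, the set $\{(t,x,y):(x,y)\in H_t\}$ is definable. Thus $t\mapsto\operatorname{dist}(z,H_t)$ is bounded and definable, and it has a limit at $+\infty$. Therefore
$$\limsup_n\operatorname{dist}(z,G_n)-\liminf_n\operatorname{dist}(z,G_n)\le8\sqrt{\Lambda\eta}.$$
Let $\eta\to0$ and apply (3). $\square$

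Without definability, the parameters can still be chosen so that the graphs converge. Extracting a convergent subsequence of $(G_n)_n$ does not achieve this, because deleting a step of the procedure changes all later strategies. We use instead a Ramsey extraction of the kind introduced by Brunel and Sucheston [5].

**Proposition 2.3.** *There is an infinite set $A\subseteq\{2^j:j\in\mathbb N\}$, depending only on $(X,Y,F)$, such that $(G_n)_n$ converges for every $\bar y_0\in Y$ whenever $t_n\in A$ for all $n\ge1$. Every such choice satisfies $\gamma_n\to+\infty$.*

*Proof.* Let $B:=\{2^j:j\in\mathbb N\}$. The last claim holds because $\gamma_n=t_{n+1}-t_n\ge t_n$.

*Step 1: choice of $A$.* Let $y\in Y$, $\eta>0$, $I=\{\tau_1<\dots<\tau_k\}\subseteq B$ and $P\subseteq\{1,\dots,k\}$, and put $\tau_0=0$. Define $H(y,\eta,I,P)$ as the set of pairs $(x,v_k)$ such that the chain $v_0=y,v_1,\dots,v_k$ for $x$ on $\{0\}\cup I$ satisfies $\|v_j-v_{j-1}\|\le\eta$ for all $j\notin P$. We set $\operatorname{dist}(z,\emptyset):=1+\operatorname{diam}Z$.

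Fix countable dense sets $Z'\subseteq Z$ and $Y'\subseteq Y$. Take $z\in Z'$, $y\in Y'$, a rational $\eta>0$, a finite and possibly empty set $I_0\subseteq B$, an integer $l\ge1$ and a set $P\subseteq\{1,\dots,|I_0|+l\}$. To these data associate the bounded function
$$I'\longmapsto\operatorname{dist}\big(z,H(y,\eta,I_0\cup I',P)\big), \tag{4}$$
defined on the $l$-element sets $I'\subseteq B$ lying above $I_0$. There are countably many such functions.

Ramsey's theorem [16] states that, for every finite coloring of the $l$-element subsets of an infinite set, some infinite subset has all its $l$-element subsets of one color. So, given one of the functions (4) and an integer $r\geq1$, every infinite subset of $B$ has an infinite subset on whose $l$-element subsets the function varies by at most $1/r$. Apply this successively to all the functions and all $r$, and take a diagonal set $A$. Then each function (4) has a limit as $\min I'\to+\infty$ with $I'\subseteq A$.

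*Step 2: approximation of $G_n$.* Let $t_n\in A$ for all $n\ge1$. Fix $\bar y_0\in Y'$, $z\in Z'$ and a rational $\eta>0$, and let $K$ be as in Lemma 2.3. Call $(I,P)$ *$n$-admissible* if

- $t_n\in I\subseteq\{t_1,\dots,t_n\}$ and $|I|\le K$;
- for each $j\in P$, the times $\tau_{j-1}$ and $\tau_j$ are consecutive terms of $(t_i)_{i\ge0}$.

Let $H_n$ be the union of the sets $H(\bar y_0,\eta,I,P)$ over the $n$-admissible pairs, and put $a_n:=\operatorname{dist}(z,H_n)$. By Lemma 2.3(ii), $H_n$ projects onto $X$. By Lemma 2.2, every $(x,y)\in H_n$ satisfies $\|y-\varphi_n(x)\|\le2\sqrt{\Lambda\eta}$. Hence
$$|a_n-\operatorname{dist}(z,G_n)|\le2\sqrt{\Lambda\eta}. \tag{5}$$

*Step 3: $(a_n)_n$ converges.* Let $a:=\liminf_na_n$. Choose $n_r\to+\infty$ and $n_r$-admissible pairs $(I_r,P_r)$ such that $\operatorname{dist}(z,H(\bar y_0,\eta,I_r,P_r))\to a$. Passing to a subsequence, we may assume that $P_r=P$ and $I_r=I_0\cup I'_r$, where $P$, $I_0$ and $l=|I'_r|$ do not depend on $r$, and $\min I'_r\to+\infty$. Here $l\ge1$, because $t_{n_r}\in I_r$. The limit of the corresponding function (4) is therefore $a$.

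The index $|I_0|+1$ is not in $P$, since otherwise $\min I'_r$ would be the successor of a fixed term of $(t_i)_i$. Consequently, for every large $n$, the pair
$$\big(I_0\cup\{t_{n-l+1},\dots,t_n\},\,P\big)$$
is $n$-admissible. Indeed, its first $|I_0|$ steps are those of $I_r$, and its last $l-1$ steps join consecutive terms. By Step 1, the distances from $z$ to the associated sets tend to $a$. Thus $\limsup_na_n\le a$.

*Step 4: conclusion.* By (5) and Step 3, the upper and lower limits of $\operatorname{dist}(z,G_n)$ differ by at most $4\sqrt{\Lambda\eta}$. Letting $\eta\to0$ and using (3) proves the result for $\bar y_0\in Y'$. By nonexpansiveness, moving $\bar y_0$ by $\delta$ moves every $G_n$ by at most $\delta$. So $(G_n)_n$ is a Cauchy sequence for every $\bar y_0\in Y$. $\square$

## 3 SPNE convergence result

Given $(\bar x,\bar y)\in Z$, the *associated profile* is $(\bar x,\bar\varphi)$, where, as in [14, 6],
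$$\bar\varphi(x):=\begin{cases}\bar y,&\text{if }x=\bar x,\\ \varphi(x)=\lim_n\varphi_n(x),&\text{if }x\ne\bar x.\end{cases}$$
For $p\in\mathbb X\times\mathbb Y$, put $L^p(z):=L(z)+\langle p,z\rangle$. The space $C(Z)$ of continuous functions carries the uniform norm.

**Theorem 3.1.** *Let $\Gamma\in\mathcal G$ and assume (C).*

*(i) The profile associated with any cluster point of the outcomes $(z_n)_n$ is an SPNE of $\Gamma$.*

*Assume in addition one of the following:*

- *(H1) $F$ is definable and $t_{n+1}/t_n\to1$;*
- *(H2) $t_n\in A$ for all $n\ge1$, where $A$ is given by Proposition 2.3.*

*Then:*

*(ii) $(G_n)_n$ converges to a compact set $G$ with $\operatorname{gph}\varphi\subseteq G\subseteq\operatorname{gph}M$. This set depends only on $(X,Y,F)$, $\bar y_0$ and $(\gamma_n)_n$.*

*(iii) If $L$ is continuous and $S(L):=\operatorname{Arg\,max}_GL$, then every run satisfies*
$$L(z_n)\to\max_GL,\qquad\operatorname{dist}(z_n,S(L))\to0 .$$
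*The profile associated with any point of $S(L)$ is an SPNE of $\Gamma$.*

*(iv) If $L$ is continuous, then $S(L^p)$ is a single point for Lebesgue almost every $p$. For each such $p$, in the game $(X,Y,L^p,F)$, the whole sequence of outcomes of every run converges to this point, and the associated profile is an SPNE. The limit does not depend on $\bar x_0$, on $(\beta_n)_n$, or on how the leader breaks ties. The same conclusion holds, without perturbation, for all $L$ in a dense $G_\delta$ subset of $C(Z)$.*

*Proof.* Let $V_n:=\max_{G_n}L$. By the definition of $\bar x_n$,
$$V_n-\frac{D_X^2}{2\beta_{n-1}}\le L(z_n)\le V_n. \tag{6}$$

(i) Let $z_{n_k}\to(\bar x,\bar y)$. Condition (SG1) follows from Proposition 2.1(ii)–(iii). For $x\in X$, using $(\mathcal L1)$, (6) and $(\mathcal L2)$ in this order,
$$L(\bar x,\bar y)\ge\limsup_kL(z_{n_k})\ge\liminf_kL(x,\varphi_{n_k}(x))\ge L(x,\varphi(x)).$$
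This gives (SG2).

(ii) Convergence is Proposition 2.2 or Proposition 2.3. The first inclusion follows from the pointwise convergence of $(\varphi_n)_n$, and the second from Proposition 2.1(ii). The definition of $\varphi_n$ does not involve $L$, $\bar x_0$ or $(\beta_n)_n$.

(iii) Let $\omega$ be the modulus of continuity of $L$, and put $\delta_n:=d_H(G_n,G)$ and $V:=\max_GL$. Then $|V_n-V|\le\omega(\delta_n)\to0$, so $L(z_n)\to V$ by (6). Every cluster point of $(z_n)_n$ lies in $G$ and has value $V$. By compactness, $\operatorname{dist}(z_n,S(L))\to0$.

If $(\bar x,\bar y)\in S(L)$, the inclusions in (ii) give $\bar y\in M(\bar x)$ and $L(\bar x,\bar y)\ge L(x,\varphi(x))$ for all $x$. So the associated profile is an SPNE.

(iv) We use the classical argument for generic uniqueness of maximizers. The function $p\mapsto\max_GL^p$ is finite and convex, and every point of $S(L^p)$ is a subgradient of it at $p$. A finite convex function is differentiable almost everywhere [17, Theorem 25.5]. Hence $S(L^p)$ is a singleton for almost every $p$. The game $(X,Y,L^p,F)$ belongs to $\mathcal G$ and has the same limit graph $G$, so (iii) gives the conclusion.

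For each integer $r\ge1$, the set $\{L\in C(Z):\operatorname{diam}S(L)<1/r\}$ is open, because limits of maximizers of uniformly convergent functions are maximizers of the limit. It is dense by what we have just proved. Baire's theorem completes the proof. $\square$

**Remark 3.1** (on the comparison with [6]). Part (i) contains Theorem 3.1 and Remark 3.4 of [6], with essentially the same proof. It replaces $\gamma_n\to+\infty$ by $t_n\to+\infty$, which cannot be weakened: if $t_n\le T$ for all $n$, then $Y=[0,1]$, $F(x,y)=y/(2T)$ and $\bar y_0=0$ give $\varphi_n\le1/2$, whereas $M\equiv\{1\}$. The main contribution is (ii)–(iv). Under (H2) the procedure is exactly that of [6]. The same is true under (H1) with $\gamma_n=(n+1)^a$ and $a>0$. Condition (H1) also allows $-1\le a\le0$, so the follower's costs may stay constant or even grow.

The exceptional payoffs in (iv) can be handled by letting the perturbation vanish. In the next statement $\omega$ and $\delta_n$ are as in the proof above.

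**Corollary 3.1.** *Let $\Gamma\in\mathcal G$ with $L$ continuous, and assume (C) together with (H1) or (H2). Let $\varepsilon_n>0$ satisfy*
$$\varepsilon_n\to0,\qquad\frac{\omega(\delta_n)+1/\beta_{n-1}}{\varepsilon_n}\to0;$$
*for instance, take the square root of the numerator. Add $\varepsilon_n\langle p,(x,\varphi_n(x))\rangle$ to the leader's objective at step $n$. Then, for almost every $p$, the whole sequence of outcomes converges, and the profile associated with its limit is an SPNE of $\Gamma$ itself.*

*Proof.* As in the proof of (iv), for almost every $p$ the function $\langle p,\cdot\rangle$ has a unique maximizer $z^*$ on the compact set $S(L)$. Choose $z'_n\in G_n$ with $\|z'_n-z^*\|\le\delta_n$. The optimality of the leader's choice gives
$$L(z_n)+\varepsilon_n\langle p,z_n\rangle\ge L(z'_n)+\varepsilon_n\langle p,z'_n\rangle-\frac{D_X^2}{2\beta_{n-1}}.$$
Hence every cluster point of $(z_n)_n$ lies in $S(L)$. Since $L(z_n)\le V+\omega(\delta_n)$ and $L(z'_n)\ge V-\omega(\delta_n)$, we also get
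$$\langle p,z_n\rangle\ge\langle p,z'_n\rangle-\frac{2\omega(\delta_n)+D_X^2/(2\beta_{n-1})}{\varepsilon_n}.$$
So every cluster point maximizes $\langle p,\cdot\rangle$ on $S(L)$, and therefore equals $z^*$. Now apply Theorem 3.1(iii). $\square$

Parts (iii) and (iv) use (H1) and (H2) only through the convergence of the graphs. Conversely, that convergence is necessary for them.

**Proposition 3.1.** *Assume (C) and suppose that $(G_n)_n$ does not converge. Then there is an open subset of $C(Z)$, containing a concave quadratic function, such that for every $L$ in it neither $(L(z_n))_n$ nor $(z_n)_n$ converges. This holds for every run, every $\bar x_0$ and every $\beta_n\to+\infty$.*

*Proof.* By (3) there is $z\in Z$ such that $\operatorname{dist}(z,G_n)$ does not converge. For $\hat L:=-\|\cdot-z\|^2$ we have $\max_{G_n}\hat L=-\operatorname{dist}(z,G_n)^2$. The upper and lower limits of this sequence differ by some $3\alpha>0$. If $\|L-\hat L\|_\infty<\alpha$, those of $\max_{G_n}L$ differ by at least $\alpha$. By (6), $L(z_n)$ does not converge, and by continuity neither does $z_n$. $\square$

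**Remark 3.2** (on the role of the assumptions). The following three examples show that, under (H1), one cannot drop definability, the growth condition, or the exceptional set in (iv). By Proposition 3.1, in the first two the convergence assumption of [6] fails for an open set of leader's payoffs. We write $a_+:=\max\{a,0\}$.

**Example 3.1** (smoothness cannot replace definability). Let $X=[0,1]$, let $Y$ be the closed unit disc of $\mathbb R^2$, and let $\bar y_0=0$. Take
$$F(x,y)=e^{-1/x}\big(y_1\cos(1/x)+y_2\sin(1/x)\big)\quad(x>0),\qquad F(0,y)=0.$$
This payoff is $C^\infty$ and linear in $y$. The graphs $G_n$ fail to converge for every sequence with $t_n\to+\infty$ and $t_{n+1}/t_n\to1$.

**Example 3.2** (the growth condition is needed). Let $t_n\to+\infty$, and suppose that $(t_{n+1}/t_n)_{n\geq1}$ is bounded and does not tend to $1$. This includes $\gamma_n=b^n$ for every $b>1$. Let
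$$X=[0,1],\qquad Y=[0,3]\times[0,1]\times[0,2],\qquad\bar y_0=(3,0,0),$$
$$F(x,y)=-x\big(y_1+(y_1-y_2)_+\big)+x^ry_3.$$
This payoff is continuous, semialgebraic and concave in $y$. For a sufficiently large integer $r$, the graphs $G_n$ do not converge.

**Example 3.3** (the exceptional set can be nonempty). Let $X=Y=[0,1]$, $F(x,y)=xy$, $L(x,y)=-x^4/4$, $(\bar x_0,\bar y_0)=(1/2,0)$ and $\gamma_n=1$. Then (H1) holds, but there is a sequence $\beta_n\to+\infty$ for which $(z_n)_n$ does not converge.

Theorem 3.1, Proposition 3.1 and Example 3.2 together give an exact criterion.

**Corollary 3.2.** *Assume (C) and let $(t_{n+1}/t_n)_{n\geq1}$ be bounded. The following are equivalent:*

*(a) $t_{n+1}/t_n\to1$;*

*(b) $(G_n)_n$ converges for every game in $\mathcal G$ with $F$ semialgebraic and every $\bar y_0$;*

*(c) for every such game with $L$ continuous and every $\bar y_0$, the outcomes of all runs in $(X,Y,L^p,F)$ converge for almost every $p$.*

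*Proof.* Theorem 3.1 shows that (a) implies (b) and (c). If (a) fails, Example 3.2 contradicts (b). By Proposition 3.1 it also contradicts (c), since $\hat L^p$ lies in the open set found there for all small $p$. $\square$

## 4 Connections with another constructive method and other solution concepts

### 4.1 Connections with Tikhonov regularization

In [14] the follower's anchor is never updated, so his $n$-th strategy is a single proximal step from a fixed point. If $F$ is definable, these strategies belong to one definable family, and their graphs converge directly by o-minimality.

This argument is not available for Procedure $(\mathcal{CM})$, where $\varphi_n$ is an $n$-fold composition. For example, $X=Y=[0,1]$, $F(x,y)=-xy^2/2$, $\gamma_n=1$ and $\bar y_0=1$ give $\varphi_n(x)=(1+x)^{-n}$, whose degree is unbounded. Lemmas 2.2 and 2.3 remove this obstacle when $t_{n+1}/t_n\to1$. Example 3.2 shows that the obstacle is real for geometric parameters.

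### 4.2 Connections with weak and strong Stackelberg equilibria

Under the assumptions of Theorem 3.1(iii), the inclusions in (ii) give
$$\sup_{x\in X}\min_{y\in M(x)}L(x,y)\ \le\ \lim_nL(z_n)=\max_GL\ \le\ \max_{\operatorname{gph}M}L .$$
The two bounds are the weak (pessimistic) and the strong (optimistic) Stackelberg values. In the limit, the leader acts optimistically with respect to $G$, the set of best replies that she can induce while the follower is still learning.

**Example 4.1.** Consider the game of [6, Example 3.3], with $X=[1/2,2]$, $Y=[-1,1]$, $L(x,y)=-x-y$, $F(x,y)=-(x-1)_+\,y$ and $\bar y_0=1$. Here $\varphi_n(x)=\max\{-1,1-t_n(x-1)_+\}$, so for every $t_n\to+\infty$,
$$G=\big([1/2,1]\times\{1\}\big)\cup\big(\{1\}\times[-1,1]\big)\cup\big([1,2]\times\{-1\}\big),\qquad S(L)=\{(1,-1)\}.$$
The outcomes therefore converge to $(1,-1)$ for every $\bar x_0$ and all parameters satisfying (C). In [6] this limit is computed for $\bar x_0=1$ and $\beta_n=\gamma_n=n+1$. It differs from the strong Stackelberg equilibrium $(1/2,-1)$.

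## 5 Conclusion

For games in $\mathcal G$ with a continuous leader's payoff and parameters satisfying (C), the convergence assumption of [6] holds for generic $L$ exactly when the graphs of the follower's strategies converge. We proved that they do converge for definable $F$ when $t_{n+1}/t_n\to1$, and for arbitrary $F$ with suitably chosen parameters.

Some questions remain open. We have no rate for $d_H(G_n,G)$, and the set $A$ is obtained nonconstructively. Parts (iii) and (iv) of Theorem 3.1 require $L$ to be continuous, which is stronger than $(\mathcal L1)$–$(\mathcal L2)$. Finally, we do not know whether, for every continuous $L$, a choice of $(\beta_n)_n$ and $(\gamma_n)_n$ alone can make the outcomes converge, without the vanishing term of Corollary 3.1.

## Appendix

**Main computations of Example 3.1.** Identify $\mathbb R^2$ with $\mathbb C$. For $x>0$, each step adds $\gamma_{n-1}e^{-1/x}e^{i/x}$ and projects onto the disc. Hence
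$$\varphi_n(x)=\min\{1,t_ne^{-1/x}\}\,e^{i/x},\qquad\varphi_n(0)=0.$$
If $|\varphi_n(x)|=a\in\,]0,1[$, then $1/x=\log(t_n/a)$ and $\varphi_n(x)=a\,e^{i\log(t_n/a)}$.

The sequence $\log(2t_n)$ diverges and its increments tend to $0$. So $e^{i\log(2t_n)}$ tends to $1$ along one subsequence and to $-1$ along another. Along the first, the points of $G_n$ with $x=1/\log(2t_n)$ tend to $z:=(0,1/2)$. Along the second, any points $(x_n,y_n)\in G_n$ with $|y_n|\to1/2$ satisfy $y_n\to-1/2$, so they cannot tend to $z$. Thus $\operatorname{dist}(z,G_n)$ does not converge.

**Main computations of Example 3.2.** The follower's problem separates, and the third coordinate of $\varphi_n(x)$ is $\min\{2,x^rt_n\}$.

Fix $x>0$. At step $n$, the first two coordinates make a proximal step of duration $\tau=x\gamma_{n-1}$ for the function $y_1+(y_1-y_2)_+$ on $R=[0,3]\times[0,1]$. A point $y^+\in R$ is the image of $y$ provided that $y-y^+-\tau(1+\lambda,-\lambda)$ is normal to $R$ at $y^+$ for some $\lambda\in[0,1]$, with $\lambda=1$ if $y_1^+>y_2^+$ and $\lambda=0$ if $y_1^+<y_2^+$. This gives three facts.

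(a) As long as $xt_n\le1$, the iterate is $(3-2xt_n,\,xt_n)$, with $\lambda=1$.

(b) If $y_1-y_2\le\tau$, then $y^+=((y_1-\tau)_+,y_2)$, with $\lambda=0$, and $y_1^+\le y_2^+$.

(c) Let $k\ge0$ be the index with $T:=xt_k\le1<T':=xt_{k+1}$. At step $k+1$ we have $\tau=T'-T$ and $s:=y_1-y_2=3(1-T)<3\tau$. If $s\le\tau$, then (b) gives $y_2^+=T$. If $s>\tau$, then $\lambda=(s-\tau)/(2\tau)$ gives $y_1^+=y_2^+=1-(T'-1)/2$. The inequality $s\le\tau$ is equivalent to $1-T\le(T'-1)/2$. So in both cases $y_1^+\le y_2^+=1-\psi(x)$, where
$$\psi(x):=\min\Big\{1-xt_k,\ \frac{xt_{k+1}-1}2\Big\}.$$

After step $k+1$, case (b) always applies. Every step either lowers $y_1$ by at least $\tau$ or sets it to $0$. Therefore
$$\varphi_n(x)=\big(0,\ 1-\psi(x),\ \min\{2,x^rt_n\}\big)\qquad\text{whenever }xt_n\ge3. \tag{7}$$

Choose $\rho>1$ such that $t_{j+1}\ge\rho^2t_j$ for infinitely many $j$. Choose $\varepsilon>0$ so small that
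$$\varepsilon<\kappa:=\min\Big\{1-\frac1\rho,\ \frac12\Big(\frac\rho{1+\varepsilon}-1\Big)\Big\}.$$
Choose an integer $r\ge2$ such that $\sigma_n:=t_n^{1/r}$ satisfies $\sigma_{n+1}\le(1+\varepsilon)\sigma_n$ for all $n\ge1$. Then every interval $[\theta,(1+\varepsilon)\theta]$ with $\theta\ge\sigma_1$ contains some $\sigma_n$.

First, for each large $j$, pick $n$ with $\sigma_n\in[t_j,(1+\varepsilon)t_j]$, and put $x=1/\sigma_n$. Then $xt_j\le1$ and $\psi(x)\le1-xt_j\le\varepsilon$. Also $x^rt_n=1$, and $xt_n\to+\infty$ as $j\to+\infty$. By (7), these points of $G_n$ have a cluster point
$$z=\big(0,(0,1-\psi^*,1)\big)\quad\text{with }\psi^*\le\varepsilon.$$
Thus $\liminf_n\operatorname{dist}(z,G_n)=0$.

Next, for each large $j$ with $t_{j+1}\ge\rho^2t_j$, pick $n$ with $\sigma_n\in[\rho t_j,(1+\varepsilon)\rho t_j]$. Suppose that $(x_n,\varphi_n(x_n))\to z$ along these indices. The third coordinate forces $x_n\sigma_n\to1$. Hence $x_nt_n\to+\infty$ and
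$$\limsup x_nt_j\le\frac1\rho<1,\qquad\liminf x_nt_{j+1}\ge\frac\rho{1+\varepsilon}>1.$$
It follows that $\liminf\psi(x_n)\ge\kappa>\psi^*$, while (7) gives $\psi(x_n)\to\psi^*$. This is a contradiction. So $\operatorname{dist}(z,G_n)$ does not tend to $0$, and $(G_n)_n$ does not converge.

**Main computations of Example 3.3.** Here $\varphi_n(x)=\min\{1,nx\}$. Put
$$\xi(s):=\frac{2+\sin\log s}{4s},\qquad\xi_n:=\xi(n+1),\qquad\beta_n:=\frac{\xi_n-\xi_{n+1}}{\xi_{n+1}^3}.$$
For $s\ge1$ we have $-\xi'(s)\ge(2-\sqrt2)/(4s^2)$ and $0<\xi(s)\le3/(4s)$. Hence $\beta_n>0$ and $\beta_n\to+\infty$.

The function $-x^4/4-(x-\xi_{n-1})^2/(2\beta_{n-1})$ is strictly concave, and its derivative vanishes at $\xi_n$. Since $\bar x_0=\xi_0$, induction gives $\bar x_n=\xi_n$. Therefore $\varphi_n(\bar x_n)=n\xi_n$, which has lower limit $1/4$ and upper limit $3/4$.
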